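# A HIGH ORDER MAXIMAL PRINCIPLE FOR VARIATIONS THAT CANNOT BE ADDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krener's high order maximal principle and its successors apply to control variations which are concentrated at an instant and can be added to one another. We remove both requirements, at the price of finitely many exceptional times. For a locally minimal control of a $C^1$ problem with $m$ terminal constraints, there are one adjoint variable and at most $m$ times such that the high order inequality holds for every continuous variation, of any order, supported in an interval which avoids those times. If the Pontryagin multipliers span a space of dimension $d$, then $d-1$ times suffice. No normality is assumed, and in Krener's setting his conditions continue to hold at the exceptional times. Polynomial examples show that the bound is attained. As applications we obtain fourth order tests for singular extremals.

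## 1. Introduction

The difficulty addressed in this paper is already visible in the plane. Minimize $y_0$ subject to $y_1=0$ on the union of the two rays generated by $(-1,1)$ and $(-1,-1)$. The origin is the only feasible point, so it is the minimum. Yet no nonzero multiplier $(\nu_0,\nu_1)$ with $\nu_0\le0$ is nonpositive on both rays. Each ray is an available direction of motion, but their sum is not.

For this reason, high order maximal principles with terminal constraints restrict the control variations which they admit. Krener [16] takes variations concentrated at a time $t$, and requires their lower order derivatives to vanish at all times near $t$. Such variations can be moved and therefore added. His high order maximal principle (HMP) provides one adjoint variable which is nonpositive on all their leading derivatives.

Other classes of variations with an addition property were found by Knobloch [14], Bressan [11], Bianchini and Stefani [9], Bianchini [7] and Sussmann [20]. See also [15] for controllability, and [4], [5] for recent bracket conditions. Bianchini and Kawski [8] showed that some restriction is unavoidable: even for polynomial systems there are needle variations which cannot be added.

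We show that the failure of addition is confined to a few instants. Suppose there are $m$ terminal constraints, and the multipliers of the Pontryagin maximum principle (PMP) span a space of dimension $d\le m+1$. Then one can delete at most $d-1$ points from the time interval so that a single multiplier is nonpositive on the leading derivative of *every* continuous variation supported in a compact subinterval of what remains. The variations need not be movable or addable, and their supports need not shrink to a point. The same multiplier satisfies the conditions from any prescribed sets of addable variations at all times. In particular the result contains the HMP. The number $d-1$ cannot be lowered.

The closest earlier results for variations with fixed support are of three kinds.

- At second order, the index theorem gives a multiplier whose Hessian has index less than the corank. See [2, Thm. 20.3], [6], and [1] for a recent application. Our theorem extends one consequence of this, the bound on the number of disjoint intervals carrying a violation, to variations of all orders, strong as well as weak.
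- At higher order, Boarotto, Monti and Socionovo [10] obtain sign conditions on intrinsic differentials in corank one. When the multiplier is unique our conclusion is known in substance, and the new case is $d\ge2$.
- Ledzewicz and Schättler [17] treat abnormal problems to high order, with multipliers which depend on a chosen critical direction.

Variations on disjoint intervals can always be added. The obstacle is that the intervals which refute one multiplier may overlap those which refute another, so there is no convex cone to separate. We instead choose compatible variations as a continuous function of the multiplier, and apply Brouwer's theorem in the space of multipliers. The choice combines the classical greedy rule for intervals with barycentric subdivision. It is in the spirit of the topological Hall and Helly theorems [3], [13], and the resulting count resembles that of the Shapley–Folkman lemma [19].

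The principle is stated in § 2 and proved in § 3. In § 4 we recover the HMP and derive a bracket condition at a single zero of Kelley's bracket. Variations with fixed support are treated in § 5, and sharpness in § 6.

## 2. The piecewise high order maximal principle

Consider the system

$$\dot x=f(t,x,u),\qquad x(0)=x^0,\qquad u(t)\in\Omega,\qquad t\in[0,T], \tag{2.1}$$

where $x\in\mathbb R^n$, $\Omega\subseteq\mathbb R^l$ is arbitrary, and $f$ and $f_x$ are continuous on $[0,T]\times\mathbb R^n\times\mathbb R^l$. The *admissible controls* form a class $\mathcal U$ of bounded measurable $\Omega$-valued functions. We assume that $\mathcal U$ contains the constants and is closed under switching from one member to another at a given time. The piecewise constant, the piecewise $C^\infty$, and the bounded measurable controls are examples. The trajectory of $u$ is written $x(t;u)$.

Given a $C^1$ map $y=(y_0,\dots,y_m)$, the problem is to

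$$\text{minimize } y_0(x(T))\quad\text{subject to}\quad y_i(x(T))=0,\quad i=1,\dots,m. \tag{2.2}$$

A free terminal time is reduced to this case in § 4.

Fix a feasible $\bar u\in\mathcal U$ with trajectory $\bar x$, and a closed ball $N$ containing $\bar x([0,T])$ in its interior. For vector fields $F(t,x)$ which are measurable in $t$ and $C^1$ in $x$, put

$$\|F\|=\int_0^T\max_{x\in N}\big(|F(t,x)|+|F_x(t,x)|\big)\,dt. \tag{2.3}$$

Write $f^u(t,x)=f(t,x,u(t))$ and $\rho(u,u')=\|f^u-f^{u'}\|$. Continuity of a family of controls always refers to $\rho$. For uniformly bounded controls it follows from continuity in $L^1$. We call $\bar u$ *locally minimal* if no feasible control sufficiently $\rho$-close to it has smaller cost.

A row vector $\nu=(\nu_0,\dots,\nu_m)$ determines an adjoint variable $\lambda$ by

$$\dot\lambda=-\lambda f_x(t,\bar x,\bar u),\qquad \lambda(T)=\nu D,\qquad D=y_x(\bar x(T)). \tag{2.4}$$

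Thus $\lambda(t)=\nu D\Phi(t)$, where $\Phi(t)$ is the transition matrix from $t$ to $T$ of $\dot z=f_x(t,\bar x,\bar u)z$. Let $\Lambda$ be the set of $\nu$ such that $\nu_0\le0$ and, for almost every $t$,

$$\lambda(t)f(t,\bar x(t),u)\le\lambda(t)f(t,\bar x(t),\bar u(t))\qquad\text{for all }u\in\Omega. \tag{2.5}$$

This is the cone of PMP multipliers. Let $d\le m+1$ be the dimension of its linear span.

From now on an *interval* is a compact subinterval of $[0,T]$ of positive length. Vectors $v_1,\dots,v_k\in\mathbb R^n$ are *jointly realized on* the interval $I$ if for every small $\varepsilon>0$ there is a continuous family $u_{\varepsilon,c}\in\mathcal U$, $c\in[0,1]^k$, with the following properties. We have $u_{\varepsilon,c}=\bar u$ outside $I$ and $u_{\varepsilon,0}=\bar u$, and, uniformly in $c$ as $\varepsilon\to0$,

$$\rho(u_{\varepsilon,c},\bar u)\to0,\qquad x(T;u_{\varepsilon,c})=\bar x(T)+\varepsilon\sum_ic_iv_i+o(\varepsilon). \tag{2.6}$$

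For $k=1$ we say that the vector is *realized on* $I$.

The case $k=1$ covers the usual variations. Let $u_s$, for small $s\ge0$, be any continuous curve of admissible controls which equal $\bar u$ outside $I$, with $u_0=\bar u$. Suppose that for some $h>0$,

$$x(T;u_s)=\bar x(T)+s^hv+o(s^h). \tag{2.7}$$

Then $v$ is realized on $I$, as one sees by taking $s=(\varepsilon c)^{1/h}$.

A set $B\subseteq\mathbb R^n$ is *addable at* $t$ if every finite list of its members is jointly realized on every interval which is a neighborhood of $t$ in $[0,T]$. This is a form of the addition property used in the papers cited in § 1, whose definitions differ in technical details.

**The piecewise high order maximal principle (PHMP).** *Let $\bar u$ be locally minimal for (2.1), (2.2). For each $t\in[0,T]$ let a set $B_t$, addable at $t$ and possibly empty, be given. Then there exist a nonzero $\nu\in\Lambda$ and a set $E\subset[0,T]$ with*

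$$\#E\le d-1\le m$$

*such that the inequality*

$$\lambda(T)\,v\le0 \tag{2.8}$$

*holds*

*(a) for every $v$ realized on an interval disjoint from $E$;*

*(b) for every $v\in B_t$ and every $t\in[0,T]$.*

Part (b) is a conclusion of the classical type. The new assertions are (a) and the fact that one multiplier serves for both. If the gradients of the $y_i$ are independent, as in [16], then $\nu\ne0$ implies $\lambda\ne0$.

To use the PHMP one need not know $E$. If each nonzero $\nu\in\Lambda$ violates (2.8) on $d$ pairwise disjoint intervals, then $\bar u$ is not locally minimal. The intervals, the variations and their orders may all depend on $\nu$.

## 3. Proof of the PHMP

We begin with standard estimates. Let $x_F$ be the solution of $\dot x=F(t,x)$, $x(0)=x^0$. Put $Y(F)=y(x_F(T))$ and $Y(u)=Y(f^u)$.

**LEMMA 3.1.** *For $F,G$ in some ball about $f^{\bar u}$, the solutions exist on $[0,T]$, remain in $N$, and satisfy*

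$$\max_t|x_F(t)-x_G(t)|\le C\max_t\Big|\int_0^t(F-G)(\tau,x_G(\tau))\,d\tau\Big|\le C\|F-G\|. \tag{3.1}$$

*As $F,G\to f^{\bar u}$,*

$$Y(F)-Y(G)=D\int_0^T\Phi(t)(F-G)(t,\bar x(t))\,dt+o(\|F-G\|). \tag{3.2}$$

*If in addition $F=G$ for $t>b$, then*

$$x_F(T)-x_G(T)=(\Phi(b)+o(1))\,(x_F(b)-x_G(b)). \tag{3.3}$$

*Proof.* While both solutions lie in $N$, their difference $z=x_F-x_G$ satisfies

$$\dot z=A(t)z+(F-G)(t,x_G(t)),\qquad A(t)=\int_0^1F_x(t,x_G+\theta z)\,d\theta .$$

Since $\int|A|\le\|F\|$, Gronwall's inequality gives (3.1). Taking $G=f^{\bar u}$ shows that $x_F$ stays in the interior of $N$ when $F$ is near $f^{\bar u}$, and that $x_F\to\bar x$ uniformly as $F\to f^{\bar u}$.

Consequently $A\to f_x(t,\bar x,\bar u)$ in $L^1$ as $F,G\to f^{\bar u}$. The transition matrix of $A$ from $t$ to $T$ therefore tends to $\Phi(t)$ uniformly, which proves (3.3). Formula (3.2) follows by variation of constants, because

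$$\int_0^T|(F-G)(t,x_G)-(F-G)(t,\bar x)|\,dt\le\|F-G\|\max_t|x_G-\bar x|$$

and $Y(F)-Y(G)=(D+o(1))z(T)$. Q.E.D.

The next lemma adds variations on disjoint intervals. It is the counterpart of [16, Lemma 3.5].

**LEMMA 3.2.** *Let $I_1,\dots,I_k$ be pairwise disjoint intervals. For each $j$, let the family $u^j=u^j_{\varepsilon,c^j}$ jointly realize the vectors $v^j_i$ on $I_j$. Let $u$ equal $u^j$ on $I_j$ for each $j$, and $\bar u$ elsewhere. Then, uniformly in $c^1,\dots,c^k$ as $\varepsilon\to0$, we have $\rho(u,\bar u)\to0$ and*

$$Y(u)=Y(\bar u)+\varepsilon\sum_{j,i}c^j_iDv^j_i+o(\varepsilon).$$

*Proof.* Number the intervals from left to right, and let $b_j$ be the right endpoint of $I_j$. Let $U^j$ be the control which uses only the variations on $I_j,\dots,I_k$. Then $U^1=u$, $U^{k+1}=\bar u$, and $\rho(U^j,\bar u)\le\sum_i\rho(u^i,\bar u)\to0$.

By (2.6), and (3.3) applied to $u^j$ and $\bar u$,

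$$x(b_j;u^j)-\bar x(b_j)=\varepsilon\,\Phi(b_j)^{-1}\sum_ic^j_iv^j_i+o(\varepsilon).$$

Before $b_j$ the controls $U^j$ and $U^{j+1}$ coincide with $u^j$ and $\bar u$ respectively. After $b_j$ they coincide with each other. A second use of (3.3) gives

$$x(T;U^j)-x(T;U^{j+1})=\varepsilon\sum_ic^j_iv^j_i+o(\varepsilon).$$

Sum over $j$ and apply $y$. Q.E.D.

The following lemma replaces convexity. Let $\mathcal L$ be a set of *labels*, each label $\alpha$ carrying real numbers $\ell_\alpha\le r_\alpha$ and a vector $w_\alpha\in\mathbb R^{m+1}$. Write $\alpha\prec\beta$ if $r_\alpha\le\ell_\beta$. This relation is transitive. A *chain of length $k$* is a sequence $\alpha_1\prec\dots\prec\alpha_k$. Notice that a label with $\ell_\alpha=r_\alpha$ may be repeated in a chain. A chain is *positive for* $\nu$ if $\nu w_\alpha>0$ for all its members.

**LEMMA 3.3.** *Let $X$ be a compact subset of the unit sphere of a $d$-dimensional subspace of $\mathbb R^{m+1}$. Suppose every $\nu\in X$ has a positive chain of length $d$. Then there are a finite set $\mathcal L'\subseteq\mathcal L$ and continuous functions $c_\alpha:\mathbb R^{m+1}\to[0,\infty)$, $\alpha\in\mathcal L'$, such that*

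*(i) if $\alpha\ne\beta$ and $c_\alpha(\nu)c_\beta(\nu)>0$ for some $\nu\in\mathbb R^{m+1}$, then $\alpha\prec\beta$ or $\beta\prec\alpha$;*

*(ii) $\sum_\alpha c_\alpha(\nu)\,\nu w_\alpha>0$ for every $\nu\in X$.*

*Proof.* If $X$ is empty take $\mathcal L'=\emptyset$. Otherwise, the set of $\nu$ for which a given chain is positive is open, and these sets cover $X$. By the Lebesgue number lemma we can triangulate the $(d-1)$-sphere so finely that every open vertex star which meets $X$ lies in one of these sets.

Number the vertices of these stars $1,\dots,p$. Let $C_i$ be a chain of length $d$ which is positive throughout the star of $i$. Let $\varphi_i$ be the barycentric coordinate of $i$, extended to a continuous nonnegative function on $\mathbb R^{m+1}$. For $\nu\in X$, the set $\{i:\varphi_i(\nu)>0\}$ has at least one and at most $d$ elements.

For $\sigma\subseteq\{1,\dots,p\}$ with $1\le\#\sigma\le d$, put $k(\sigma)=d+1-\#\sigma$. Consider the chains of length $k(\sigma)$ whose members all occur in $\bigcup_{i\in\sigma}C_i$. There are finitely many, and at least one. Choose one whose last member has the least value of $r$, and call that last member $\alpha(\sigma)$. We claim that

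$$\sigma\subsetneq\tau\quad\Longrightarrow\quad\alpha(\tau)\prec\alpha(\sigma). \tag{3.4}$$

Indeed, let $\beta_1\prec\dots\prec\beta_{k(\sigma)}$ be the chain chosen for $\sigma$. Since $k(\tau)<k(\sigma)$ and $\sigma\subset\tau$, its first $k(\tau)$ members form one of the chains considered for $\tau$. Hence

$$r_{\alpha(\tau)}\le r_{\beta_{k(\tau)}}\le\ell_{\beta_{k(\sigma)}}=\ell_{\alpha(\sigma)},$$

which is (3.4).

Let $\mathcal L'$ be the set of the labels $\alpha(\sigma)$, and define

$$\psi_\sigma=\Big(\min_{i\in\sigma}\varphi_i-\max_{i\notin\sigma}\varphi_i\Big)_+,\qquad c_\alpha=\sum_{\sigma:\ \alpha(\sigma)=\alpha}\psi_\sigma .$$

Here an empty maximum is $0$. If $\psi_\sigma$ and $\psi_\tau$ are both positive at some point, then one of $\sigma,\tau$ contains the other. For otherwise $i\in\sigma\setminus\tau$ and $j\in\tau\setminus\sigma$ would give $\varphi_i>\varphi_j>\varphi_i$ at that point. Together with (3.4) this proves (i).

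Let $\nu\in X$. If $\psi_\sigma(\nu)>0$, then $\nu$ lies in the star of every $i\in\sigma$, so $\nu w_{\alpha(\sigma)}>0$. Moreover $\psi_\sigma(\nu)>0$ for $\sigma=\{i:\varphi_i(\nu)>0\}$. This proves (ii). Q.E.D.

We apply the lemma with two kinds of labels.

- An *interval label* consists of an interval $I$, a vector $v$ realized on $I$, and real numbers $\ell,r$ with $I\subset(\ell,r)$.
- A *point label* consists of a time $t$ and a vector $v\in B_t$, with $\ell=r=t$.

In both cases $w=Dv$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{m+1}$, let $S$ be its boundary, and put $X=\Lambda\cap S$.

**LEMMA 3.4.** *If every $\nu\in X$ has a positive chain of length $d$, and in particular if $X$ is empty, then $\bar u$ is not locally minimal.*

*Proof. Step 1: an outward vector field.* Let $P$ consist of $e_0=(1,0,\dots,0)$ and the vectors

$$p(u)=D\int_0^T\Phi(t)\,(f^u-f^{\bar u})(t,\bar x(t))\,dt,\qquad u\in\mathcal U .$$

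Then

$$\Lambda=\{\nu:\nu p\le0\text{ for all }p\in P\}. \tag{3.5}$$

One inclusion follows by integrating (2.5). For the other, replace $\bar u$ on a short interval by a constant from a countable dense subset of $\Omega$, and use Lebesgue's differentiation theorem. In particular $X$ is compact.

Apply Lemma 3.3, and multiply the $c_\alpha$ by a positive constant so that $c_\alpha\le1$ on $\mathbb B$. Put $g(\nu)=\sum c_\alpha(\nu)w_\alpha$. The compact set $Z=\{\nu\in S:\nu g(\nu)\le0\}$ is disjoint from $\Lambda$. By (3.5) there are finitely many vectors

$$p_0=e_0,\qquad p_1=p(u^1),\ \dots,\ p_q=p(u^q)$$

such that $\sum_j(\nu p_j)_+^2>0$ on $Z$. For $K>0$ define

$$\kappa_j(\nu)=K(\nu p_j)_+,\qquad W(\nu)=g(\nu)+\sum_{j=0}^q\kappa_j(\nu)p_j .$$

The relatively open sets $\{\nu\in S:\nu W(\nu)>0\}$ increase with $K$ and cover $S$. Hence we can fix $K$ and $\eta>0$ so that

$$\nu W(\nu)\ge4\eta\qquad\text{for all }\nu\in S. \tag{3.6}$$

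*Step 2: realization of $g$.* For each of the finitely many times $t$ of point labels in $\mathcal L'$, choose an interval $I_t$ which is a neighborhood of $t$ in $[0,T]$. Take these intervals pairwise disjoint. Take $I_t$ also disjoint from the interval of every interval label in $\mathcal L'$ whose interval does not contain $t$.

Divide $\mathcal L'$ into *blocks*. Each interval label is a block, with its own interval. The point labels with time $t$ together form one block, with interval $I_t$. For each block $b$ fix a family $u^b_{\varepsilon,c}$ which jointly realizes its vectors on its interval. Let $c^b(\nu)=(c_\alpha(\nu))_{\alpha\in b}$, and call $b$ *active at* $\nu$ if $c^b(\nu)\ne0$.

By (i) and the choice of the $I_t$, the blocks active at any one $\nu\in\mathbb B$ have pairwise disjoint intervals. Define $U_{\varepsilon,\nu}\in\mathcal U$ to be $u^b_{\varepsilon,c^b(\nu)}$ on the interval of each active block $b$, and $\bar u$ elsewhere. Since $u^b_{\varepsilon,0}=\bar u$, we have

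$$f^{U_{\varepsilon,\nu}}-f^{\bar u}=\sum_{\text{all }b}\big(f^{u^b_{\varepsilon,c^b(\nu)}}-f^{\bar u}\big).$$

Therefore $U_{\varepsilon,\nu}$ is continuous in $\nu$. There are only finitely many possible sets of active blocks, so Lemma 3.2 gives, uniformly on $\mathbb B$,

$$\rho(U_{\varepsilon,\nu},\bar u)\to0,\qquad Y(U_{\varepsilon,\nu})=Y(\bar u)+\varepsilon g(\nu)+o(\varepsilon). \tag{3.7}$$

*Step 3: realization of the first order terms.* We superimpose these by the usual chattering construction [12]. Let

$$F_{\varepsilon,\nu}=f^{U_{\varepsilon,\nu}}+\varepsilon\sum_{j=1}^q\kappa_j(\nu)\big(f^{u^j}-f^{U_{\varepsilon,\nu}}\big).$$

By (3.2) and (3.7), for all sufficiently small $\varepsilon$ and all $\nu\in\mathbb B$,

$$\Big|Y(F_{\varepsilon,\nu})-Y(\bar u)-\varepsilon g(\nu)-\varepsilon\sum_{j=1}^q\kappa_j(\nu)p_j\Big|\le\varepsilon\eta. \tag{3.8}$$

We may also assume $\varepsilon\sum_j\kappa_j\le1$ on $\mathbb B$.

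Divide $[0,T]$ into $M$ equal parts. In each part use $u^1,\dots,u^q$ successively, during the fractions $\varepsilon\kappa_1(\nu),\dots,\varepsilon\kappa_q(\nu)$ of its length, and use $U_{\varepsilon,\nu}$ for the rest. This defines a control $V_\nu\in\mathcal U$. If $\chi_{j,\nu}$ is the indicator of the times allotted to $u^j$, then

$$f^{V_\nu}=f^{U_{\varepsilon,\nu}}+\sum_{j=1}^q\chi_{j,\nu}\big(f^{u^j}-f^{U_{\varepsilon,\nu}}\big).$$

By dominated convergence $V_\nu$ is continuous in $\nu$. Since $\bar u$ and the $u^j$ are bounded,

$$\rho(V_\nu,\bar u)\le\rho(U_{\varepsilon,\nu},\bar u)+C'\varepsilon, \tag{3.9}$$

with $C'$ independent of $M,\nu,\varepsilon$.

Fix a small $\varepsilon$. Along $x_{F_{\varepsilon,\nu}}$, the difference $f^{V_\nu}-F_{\varepsilon,\nu}$ equals

$$\sum_{j=1}^q(\chi_{j,\nu}-\varepsilon\kappa_j(\nu))\,h_{j,\nu},\qquad h_{j,\nu}(t)=\big(f^{u^j}-f^{U_{\varepsilon,\nu}}\big)(t,x_{F_{\varepsilon,\nu}}(t)).$$

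The functions $h_{j,\nu}$ do not depend on $M$. They depend continuously on $\nu$ in $L^1$, so they form a compact subset of $L^1$. Each factor $\chi_{j,\nu}-\varepsilon\kappa_j(\nu)$ is bounded by $1$, and its integral over any interval is at most $2T/M$ in absolute value.

Approximating this compact set by finitely many step functions, we see that the integral of the displayed sum over $[0,t]$ tends to zero as $M\to\infty$, uniformly in $t$ and $\nu$. By (3.1) we can fix $M$ so that

$$|Y(V_\nu)-Y(F_{\varepsilon,\nu})|\le\varepsilon\eta\qquad\text{for all }\nu\in\mathbb B. \tag{3.10}$$

*Step 4: the fixed point.* The map

$$\Psi(\nu)=Y(V_\nu)-Y(\bar u)+\varepsilon(\kappa_0(\nu)+\eta)e_0$$

is continuous on $\mathbb B$. By (3.8) and (3.10), $|\Psi-\varepsilon W|\le3\varepsilon\eta$. By (3.6), $\nu\Psi(\nu)>0$ on $S$. Hence $\Psi$ has a zero, for otherwise $-\Psi/|\Psi|$ would be a continuous map of $\mathbb B$ into itself without a fixed point.

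At a zero of $\Psi$, the control $V_\nu$ satisfies the terminal constraints and lowers the cost by at least $\varepsilon\eta$. By (3.7) and (3.9), it is arbitrarily close to $\bar u$ when $\varepsilon$ is small. Q.E.D.

**THEOREM 3.5.** *The PHMP holds.*

*Proof.* By Lemma 3.4 there is a $\nu\in X$ with no positive chain of length $d$. In particular $d\ge1$. If some $v\in B_t$ violated (2.8), its point label repeated $d$ times would be such a chain. This proves (b).

Call an interval *bad* if some vector realized on it violates (2.8). There are no $d$ pairwise disjoint bad intervals, since slightly larger open intervals $(\ell,r)$ would give a positive chain. If $d=1$ there are no bad intervals, and we take $E=\emptyset$.

Let $d\ge2$. Given finitely many bad intervals, mark the smallest right endpoint, discard the intervals containing it, and repeat. The intervals whose endpoints were marked are pairwise disjoint, so at most $d-1$ points are marked. Thus the closed sets

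$$\{(t_1,\dots,t_{d-1})\in[0,T]^{d-1}:\ t_i\in I\text{ for some }i\},\qquad I\text{ bad},$$

have the finite intersection property. By compactness they have a common point. Its coordinates form a set $E$ which meets every bad interval. This proves (a). Q.E.D.

*Remark.* If $\Lambda$ contains no line, the requirement $u_{\varepsilon,0}=\bar u$ can be dropped from the definitions. It was used only in Step 2, to switch blocks off continuously.

To see this, note that by (3.5) the convex cone generated by $P$ now has an interior point $p$, which we may take arbitrarily small. By (3.6) and the argument of Step 4, $W(\mu)=-p$ for some $\mu\in\mathbb B$. Every $\nu\in X$ satisfies $\nu p<0$, and hence $\nu g(\mu)>0$. Keep only the labels with $c_\alpha(\mu)>0$, and give them the new weights $(\nu w_\alpha)_+$. Properties (i) and (ii) persist. All blocks now have disjoint intervals, so the proof can be repeated with every block inserted for every $\nu$.

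## 4. Conditions at a single time

We first return to the setting of [16]. There $\dot x=f(x,u)$ is $C^\infty$, the coordinate $x_0$ is time, the controls are piecewise $C^\infty$, and the terminal time is free. Let $\gamma^i$ be the flow of $f(x,u^i(x_0))$, where the $u^i$ are admissible and $u^0=\bar u$. A variation has the form

$$\alpha(s)x=\gamma^0(q_2(s))\,\gamma^k(p_k(s))\cdots\gamma^1(p_1(s))\,\gamma^0(q_1(s))\,x. \tag{4.1}$$

The $p_i,q_i$ are polynomials vanishing at $0$, with $p_i(s)\ge0$ for small $s\ge0$. As in [16], the variation is made at a time $t\in(0,T)$ near which the controls involved are smooth. In this setting the PMP includes the condition $\lambda f(\bar x,\bar u)=0$, and $d$ refers to the corresponding multipliers.

**COROLLARY 4.1.** *Let $\bar u$ be minimal in this setting. There are a nonzero PMP multiplier and a set $E$ of at most $d-1\le m$ times with the following property. Suppose that a variation (4.1) satisfies*

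$$\alpha(s)\bar x(t)=\bar x(t)+s^h\xi+o(s^h). \tag{4.2}$$

*If $t\notin E$, then $\lambda(t)\xi\le0$. The same holds for $t\in E$ if the derivatives of $\alpha(s)\bar x(t')$ of orders $1,\dots,h-1$ vanish at $s=0$ for all $t'$ near $t$.*

The HMP of [16] is the assertion for variations satisfying this last hypothesis. Hence all the conditions deduced from it there hold for the present multiplier.

*Proof.* Consider $\dot x=wf(x,u)$ on the fixed interval $[0,T]$, with piecewise $C^\infty$ controls $(w,u)\in[\frac12,2]\times\Omega$. Its trajectories are reparametrizations of admissible ones, so $(1,\bar u)$ is minimal. For this system (2.5) is equivalent to

$$\lambda f(\bar x,u)\le\lambda f(\bar x,\bar u)=0\qquad\text{for all }u\in\Omega .$$

Apply the PHMP to it.

Let $u_s$ use $u^1,\dots,u^k$ on consecutive intervals of lengths $p_1(s),\dots,p_k(s)$, starting at $t+q_1(s)$, and use $\bar u$ elsewhere. Keep $w=1$. Put $\theta=q_1+q_2+\sum p_i$. The time component of (4.2) reads $\theta(s)=s^h\xi_0+o(s^h)$. After the variation, the trajectory of $u_s$ agrees with the $\bar u$-trajectory which passes at time $t$ through $\gamma^0(-\theta(s))\alpha(s)\bar x(t)$. Thus (2.7) holds with

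$$v=\Phi(t)\big(\xi-\xi_0f(\bar x(t),\bar u(t))\big).$$

This vector is realized on arbitrarily short intervals about $t$, and $\lambda(T)v=\lambda(t)\xi$. This proves the assertion for $t\notin E$.

Under the last hypothesis, (4.2) holds at all $t'$ near $t$, with a continuous $\xi(t')$. Since $E$ is finite, the inequality at $t$ follows by passing to the limit. Q.E.D.

We next derive an explicit condition from a variation which is in general not movable. Consider

$$\dot x=a_0(x)+ua_1(x),\qquad|u|\le1, \tag{4.3}$$

with $C^\infty$ fields. Write $[a,b]=b_xa-a_xb$ and $b_k=\operatorname{ad}^k(a_1)a_0$. Kelley's condition concerns the sign of $\lambda b_2$. The following test applies where $b_2$ vanishes, even if it does so at only one point of the trajectory.

**THEOREM 4.2.** *Let $\bar u$ be locally minimal for (4.3), (2.2), and let $\lambda,E$ be given by the PHMP. Suppose that $\tau\in(0,T)\setminus E$, that $\bar u=0$ near $\tau$, and that $b_2(\bar x(\tau))=0$. Let $\varphi$ be an even, continuous, piecewise linear function of compact support such that*

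$$|\varphi'|\le1,\qquad\int\varphi\,dr=\int r^2\varphi\,dr=\int\varphi^3\,dr=0,$$

*and put $\psi(r)=\int_{-\infty}^r\varphi$. Then, with the brackets evaluated at $\bar x(\tau)$,*

$$\lambda(\tau)\Big\{6\Big(\int r^2\varphi^2\Big)\operatorname{ad}^2(a_0)b_2-12\Big(\int\psi^2\Big)[b_1,[a_0,b_1]]+\Big(\int\varphi^4\Big)b_4\Big\}\le0. \tag{4.4}$$

Nonzero functions $\varphi$ of this kind exist. For instance, add tents of height and half-width $\frac12$ centered at $\pm1,\pm8$, and subtract those centered at $\pm4,\pm7$.

*Proof.* Let $\varphi$ be supported in $[-R,R]$. Put $\varphi_s(r)=s\varphi(r/s)$, and use the control $\varphi_s'(t-\tau)$ for $|t-\tau|\le Rs$. Let $p=\bar x(\tau)$, and write the trajectory as

$$x(\tau+r)=\exp(\varphi_s(r)a_1)\,\exp(ra_0)\,\zeta(r).$$

Then $\zeta(-Rs)=p$, and for $|r|\le Rs$,

$$\zeta'=\sum_{k=1}^4\frac{\varphi_s^k}{k!}\,\beta_k(r,\zeta)+O(s^5). \tag{4.5}$$

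Here $\beta_k(r,\cdot)$ is the pullback of $b_k$ by $\exp(ra_0)$. Its Taylor series in $r$ is $\sum_j r^j\operatorname{ad}^j(a_0)b_k/j!$.

Put $c=[a_0,b_1]$, and let $\psi_s$ and $\chi_s$ be the primitives of $\varphi_s$ and $r\varphi_s$ which vanish at $-Rs$. Both vanish at $Rs$ as well, and $\psi_s$ is odd. Equation (4.5) first gives $\zeta-p=O(s^2)$. Since $b_2(p)=0$, it then gives

$$\zeta(r)-p=\psi_s(r)b_1(p)+\chi_s(r)c(p)+O(s^4).$$

Substitute this into (4.5) and integrate over $[-Rs,Rs]$, neglecting $O(s^6)$.

For $k=1$, the integral of $\varphi_s\beta_1(r,p)$ is negligible, because the moments of $\varphi$ of orders $0,\dots,3$ vanish. What remains is

$$\Big(\int\varphi_s\psi_s\Big)(b_1)_xb_1+\Big(\int\varphi_s\chi_s\Big)(b_1)_xc+\Big(\int r\varphi_s\psi_s\Big)c_xb_1 .$$

By integration by parts the three integrals are $0$, $\frac12\int\psi_s^2$ and $-\frac12\int\psi_s^2$. The contribution is therefore $-\frac12s^5(\int\psi^2)[b_1,c]$.

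For $k=2$, the integrals of $r\varphi_s^2$ and $\psi_s\varphi_s^2$ vanish by parity. This leaves $\frac14s^5(\int r^2\varphi^2)\operatorname{ad}^2(a_0)b_2$. For $k=3$ nothing is left, since $\int\varphi^3=\int r\varphi^3=0$. For $k=4$ we obtain $\frac1{24}s^5(\int\varphi^4)b_4$.

Hence $\zeta(Rs)=p+s^5\xi+O(s^6)$, where $24\xi$ is the vector in braces in (4.4). So (2.7) holds with $h=5$ and $v=\Phi(\tau)\xi$, on arbitrarily short intervals about $\tau$. Apply (a). Q.E.D.

Condition (4.4) balances terms quadratic in the control against a quartic term. At a neighboring time $t$, the same variation has a third order term proportional to $b_2(\bar x(t))$. When the zero of $b_2$ along the trajectory is isolated, the HMP therefore does not apply to its fifth derivative.

## 5. Conditions on an interval

Part (a) also applies to variations whose support does not shrink. For example, let $f$ be smooth, and let $u_s=\bar u+sw_1+\dots+s^hw_h$ be admissible for small $s\ge0$. Suppose the $w_j$ are bounded and supported in an interval disjoint from $E$. Then $\lambda(T)$ is nonpositive on the first nonzero derivative of $x(T;u_s)$ at $s=0$. The same holds when finitely many switching times inside such an interval are moved by polynomials in $s$. These are conditions of Jacobi type, of every order, with a common multiplier.

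For analytic families the conclusion can be stated without reference to curves or orders.

**COROLLARY 5.1.** *Let $\lambda,E$ be given by the PHMP, and let the interval $I$ be disjoint from $E$. Let $C\subseteq\mathbb R^k$ be semialgebraic with $0\in C$. Let $u_c$, $c\in C$, be a continuous family of admissible controls equal to $\bar u$ outside $I$, with $u_0=\bar u$. Suppose that $\Delta(c)=x(T;u_c)-\bar x(T)$ is, near $0$, the restriction of a real analytic map. Then for each $\delta>0$,*

$$\lambda(T)\Delta(c)\le\delta|\Delta(c)|$$

*for all $c\in C$ sufficiently close to $0$.*

*Proof.* The set where the inequality fails is semianalytic near $0$. By the curve selection lemma [18], a point in the closure of a semianalytic set is the initial point of an analytic arc $c(s)$ which lies in the set for small $s>0$. If $0$ were such a point, then $\Delta(c(s))=s^hv+o(s^h)$ for some $h\ge1$ and $v\ne0$, with $\lambda(T)v\ge\delta|v|>0$. This contradicts (a). Q.E.D.

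*Example 5.1.* Let $|u|\le1$, let all states start at $0$, and let

$$\dot x=u,\qquad\dot z_0=u^4-x^4+x^5R_0,\qquad\dot z_j=x^4\cos jt+x^5R_j,\quad j=1,\dots,k.$$

The $R_j(t,x,u)$ are arbitrary smooth functions. Minimize $z_0(T)$ subject to $x(T)=0$ and $z_1(T)=\dots=z_k(T)=0$. For $\bar u=0$, the PMP says only that the multiplier of $x(T)$ vanishes and that $\nu_0\le0$. Thus $d=k+1$. The second and third derivatives of the endpoint map at $\bar u$ are zero.

No test of the form (2.8) based on variations concentrated at an instant excludes $\bar u$. Indeed, let $v$ be realized on an interval $I$ of length at most $\frac12$, and consider the controls $u_{\varepsilon,1}$. For small $\varepsilon$ we have $|x^5R_0|\le x^4$. Hölder's inequality gives $\int_Ix^4\le|I|^4\int_Iu^4$. After $I$, the state $x$ is constant and of size $O(\varepsilon)$. Hence $z_0(T)\ge-O(\varepsilon^4)$. So the multiplier $(-1,0,\dots,0)$ satisfies (2.8) for all such $v$.

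Nevertheless, $\bar u$ is not locally minimal if $T\ge11(k+1)$. Suppose it were. Since $\#E\le k$, some interval $I$ of length $4+2\pi$ misses $E$. Take $u_s=s\varphi'$, where $\varphi$ is continuous, piecewise linear and supported in $I$. With $g(t)=\sum_{j=1}^k\nu_j\cos jt$, part (a) gives

$$\int\big(\nu_0(\varphi')^4+(g-\nu_0)\varphi^4\big)\,dt\le0. \tag{5.1}$$

If $\nu_0=0$, then $g$ is nonzero, $2\pi$-periodic and of mean zero. It is therefore positive somewhere inside $I$, and (5.1) fails.

Otherwise normalize $\nu_0=-1$. Take $\varphi(t)=(2-|t-\theta|)_+$, and average (5.1) over the permitted values of $\theta$, which fill an interval of length $2\pi$. The term containing $g$ disappears, and we obtain $-4+64/5\le0$, a contradiction.

## 6. Sharpness

The exceptional times cannot be avoided, and their number cannot be reduced, even for variations of the form (4.1). The construction uses the mechanism discovered by Bianchini and Kawski [8], in which two variations are pinned to the same instant and obstruct each other.

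**THEOREM 6.1.** *Let $m\ge1$ and $0<\tau_1<\dots<\tau_m<T$. There is a problem with polynomial dynamics affine in the control, a box $\Omega$, a linear cost and $m$ linear terminal constraints, with the following properties. The control $\bar u=0$ is globally minimal, whether the terminal time is fixed or free, and $d=m+1$. For every nonzero PMP multiplier and every $i$, some variation (4.1) satisfies (4.2) at $\tau_i$ with $h=5$ and $\lambda(\tau_i)\xi>0$.*

*Proof.* For $i=1,\dots,m$ take states $p_i,q_i,z_i,z_i'$, initially zero, and controls $u_i,u_i'\in[-1,1]$ and $w_i,w_i'\in[0,1]$. Time may be included as a further state. Let

$$\begin{aligned}
\dot p_i&=u_i,&\qquad\dot z_i&=p_i^2\big(p_i^2-5q_i^2-5(t-\tau_i)^2\big)-w_i,\\
\dot q_i&=u_i',&\dot z_i'&=q_i^2\big(q_i^2-5p_i^2-5(t-\tau_i)^2\big)-w_i',
\end{aligned}$$

and

$$y_0=-\sum_i(z_i+z_i'),\qquad y_i=z_i-z_i' .$$

Consider any control, extended by zero beyond its terminal time. If $|p_i(\tau_i)|\le|q_i(\tau_i)|$, then $|p_i(t)|\le|q_i(t)|+2|t-\tau_i|$ for all $t$. By the Cauchy–Schwarz inequality,

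$$p_i^2\le5\big(q_i^2+(t-\tau_i)^2\big),$$

so $z_i\le0$ at all times. In the opposite case $z_i'\le0$ at all times. The constraint $z_i=z_i'$ therefore forces both terminal values to be nonpositive. Hence $y_0\ge0$ for every feasible control, and $\bar u=0$ is minimal.

Along the reference trajectory $f_x=0$, so $\lambda$ is constant. Its $z_i$ and $z_i'$ components are $-\nu_0+\nu_i$ and $-\nu_0-\nu_i$, and its other components vanish. The maximum condition in $w_i,w_i'$ gives

$$\Lambda=\{\nu:\ |\nu_i|\le-\nu_0,\ i=1,\dots,m\}.$$

Thus $d=m+1$, and every nonzero multiplier has $\nu_0<0$.

Now use $u_i=1$ on $[\tau_i-s,\tau_i)$ and $u_i=-1$ on $[\tau_i,\tau_i+s]$, all other control values being zero. This variation has the form (4.1), and $p_i(t)=(s-|t-\tau_i|)_+$. Its only effect on the endpoint is to increase $z_i$ by

$$2\int_0^s(s-r)^2\big((s-r)^2-5r^2\big)\,dr=2s^5\Big(\frac15-\frac16\Big)=\frac{s^5}{15}.$$

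The same variation in $u_i'$ increases $z_i'$ by $s^5/15$. The two resulting values of $\lambda\xi$ have sum $-2\nu_0/15>0$, so one of them is positive. Q.E.D.

In this problem every set $E$ satisfying (a) contains $\tau_1,\dots,\tau_m$. One may adjoin independent integrators, with controls in $[-1,1]$ and initial and terminal values zero. Their multipliers vanish by the PMP, so the number of constraints grows while $d$ is unchanged. Hence the bound $d-1$ is attained for every pair $m,d$ with $2\le d\le m+1$.

One might also hope to admit in (a) all limiting directions of *sequences* of variations, as Corollary 5.1 does for analytic families. For $C^\infty$ systems this is false, whatever finite set $E$ is allowed.

*Example 6.1.* Let $|u|\le1$, let all states start at $0$, and let

$$\dot x=u,\qquad(\dot z_0,\dot z_1)=e^{-1/x^2}\big(\cos\theta(x),\sin\theta(x)\big),\qquad\theta(x)=\tfrac{3\pi}4\sin\log|x| .$$

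The right side of the $z$-equation is extended by zero at $x=0$, and is $C^\infty$. Minimize $z_0(T)$ subject to $z_1(T)=0$.

For a nonzero control put $a=\max|x|$ and $\mu=\int_0^Te^{-1/x^2}dt$. Fix $0<\delta<1$. The trajectory spends a time at least $\delta a/2$ in the region $|x|\ge(1-\delta/2)a$. Therefore the contribution to $\mu$ of the region $|x|\le(1-\delta)a$ is $o(\mu)$ as $a\to0$. Outside the latter region, $|\theta(x)-\theta(a)|\le\frac{3\pi}4|\log(1-\delta)|$. Since $\delta$ is arbitrary,

$$z(T)/\mu=\big(\cos\theta(a),\sin\theta(a)\big)+o(1)\qquad\text{as }a\to0.$$

Because $|\theta|\le3\pi/4$, a feasible nonzero control with small $a$ has $z_0(T)>0$. So $\bar u=0$ is locally minimal.

On the other hand, fix any interval and any $\vartheta$ with $|\vartheta|\le3\pi/4$. Let $x$ be a tent inside that interval, with heights $a_j\to0$ chosen so that $\theta(a_j)=\vartheta$. The normalized endpoint displacements converge to $(0,\cos\vartheta,\sin\vartheta)$. Every nonzero multiplier is positive on one of these directions.

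## 7. Conclusion

The addition property required in Krener's principle and its extensions is needed at no more than $d-1\le m$ instants. On every interval avoiding them, one Pontryagin multiplier satisfies the high order inequality for all continuous variations. Theorem 6.1 shows that this count is exact, and Example 6.1 shows that for smooth systems curves of variations cannot be replaced by arbitrary sequences.

In constructing a test one therefore has only to compute the leading term of a variation on the reference trajectory. The principle does not locate the exceptional times. As Example 5.1 illustrates, knowing their number can be enough to exclude a trajectory.
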